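# Global Cost Bounds for Policy Search via the Weighted Signed Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the signed derivative method of Kolter and Ng, which replaces every Jacobian in the policy gradient by one matrix of signs. Their guarantee is local, is informative only for small Jacobian errors, and has an additive error floor. We show that suitable weights on the $H$ time steps remove these three limitations. We assume quadratic tracking costs, policies linear in bounded features, and a comparison policy whose Jacobians match the sign matrix under all control offsets, up to a diagonal scaling and a relative error $\epsilon<1$. The long-run average cost is then within an explicit factor of the comparison policy's cost, from any initialization. Without scaling, this factor $\rho(\epsilon,H)$ is of order $\left(\frac{1+\epsilon}{1-\epsilon}\right)^{2H-1}$. It is exactly optimal: for every horizon and every rational $\epsilon\in(0,1)$, achieving a smaller constant is NP-hard, even given the true model.**

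## I. Introduction

Policy search improves a parametrized controller by running it and adjusting its parameters. The exact gradient of the cost requires the derivatives of later states with respect to earlier controls, and often only their signs are known. A driver knows that steering left moves the car left, but the size of the effect changes with the speed, the surface and the time elapsed. Kolter and Ng [13] proposed using the signs alone, in an algorithm called Policy Gradient with the Signed Derivative (PGSD).

Their main theorem concerns Jacobians $D(S+E_{t,t'})$, where $S$ is the sign matrix, $D$ is positive diagonal and $\|E_{t,t'}\|_2\le\epsilon$. Under further technical conditions, including conditions on the region of convergence, PGSD reaches a nearly stationary point of a rescaled cost. The true cost there is at most $\kappa(D)\eta+O(\epsilon)$, where $\kappa(D)$ is the condition number and $\eta$ is the cost reached by exact gradient descent.

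Here we ask how close the signs can bring us to the *best* policy in the class, and whether a full model would do better. We measure $\epsilon$ relative to $S$ (Assumption 1), and we give each time step a weight that depends only on $\epsilon$ and $H$. Write

$$K(x)=\frac{(x+1)^2}{4x}.$$

For policies linear in bounded features and every $\epsilon<1$, we bound the long-run average cost by

$$K(\kappa\chi)\,\eta,\qquad\text{where}\quad 1\le\chi\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2H-1}.$$

Now $\eta$ is the cost of any policy satisfying the assumption, which may be a global optimum, and $\kappa=\kappa(D)$ when controls are not penalized. There is no additive floor. The dynamics may be nonlinear, the policy may use state feedback, and the cost may be nonconvex in the parameters.

When $D=I$, no polynomial-time algorithm improves the factor unless P = NP, even if it knows the dynamics. In this worst-case sense, the signs are as useful as the model at every horizon. Our bounds concern costs, and we do not claim that the parameters converge.

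Section II describes the algorithm and its weights, and Section III states the results. Section IV gives three examples, Section V discusses earlier work, and Section VI concludes. The Appendix contains the full proofs.

## II. The Weighted Signed Derivative Algorithm

### A. Preliminaries and Notation

An episode is determined by the policy and a variable $\omega$, which contains the initial state, the noise and any observed context. States $s_t\in\mathbb R^n$ and controls $u_t\in\mathbb R^m$ obey

$$s_{t+1}=T_t(s_t,u_t,\omega),\qquad u_t=\theta^T\phi_t,\qquad \phi_t=\phi(s_t,t,\omega)\in\mathbb R^k .$$

The learner observes the states and features, and does not know $T_t$. The parameters lie in a closed convex set $\Theta\subseteq\mathbb R^{k\times m}$, which may be the whole space. We use the Frobenius norm for parameters, and write $\|x\|_Q^2=x^TQx$. An episode costs

$$J(\theta,\omega)=\sum_{t=1}^H\Big(\|s_t-s_t^\star\|_{Q_t}^2+\|u_{t-1}\|_{R_t}^2\Big),$$

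where $Q_t$ and $R_t$ are diagonal and positive semidefinite. When $\omega$ is random, let $J(\theta)=\mathbb E J(\theta,\omega)$. Let $\underline Q$ be the entrywise minimum of the $Q_t$.

### B. The Signed Derivative Approximation

**Algorithm 1** Weighted PGSD

*Input:* sign matrix $S\in\mathbb R^{n\times m}$, weights $w_1,\dots,w_H$, step sizes $\alpha_i>0$, and $\theta_1\in\Theta$.

*For* $i=1,2,\dots$:

1. Run one episode with parameters $\theta_i$.
2. For $0\le t<H$, set $h_t=\sum_{t'>t}w_{t'}S^TQ_{t'}(s_{t'}-s^\star_{t'})+w_{t+1}R_{t+1}u_t$.
3. Set $g_i=\sum_t\phi_th_t^T$, and let $\theta_{i+1}$ be the projection of $\theta_i-\alpha_ig_i$ onto $\Theta$.

With equal weights and no constraint, this is PGSD up to a rescaling of the step size.

We need a condition on the Jacobians of just one comparison policy $\theta^\star\in\Theta$. For offsets $v=(v_0,\dots,v_{H-1})$, consider the trajectory generated by $u_t=\theta^{\star T}\phi(s_t,t,\omega)+v_t$. Let $F_{t,t'}=\partial(u_{t-1}-v_{t-1})/\partial v_{t'}$ be the response of the feedback term.

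*Assumption 1:* There are a positive diagonal $D$ and an $\epsilon\in[0,1)$ such that, for every $\omega$, this trajectory is locally Lipschitz in $v$ and satisfies

$$\frac{\partial s_t}{\partial v_{t'}}=D(S+E_{t,t'}),\qquad \|E_{t,t'}a\|^2_{DQ_t}+\|F_{t,t'}a\|_{R_t}^2\le\epsilon^2\|Sa\|^2_{D\underline Q}\tag{1}$$

for almost every $v$, all $t'<t$ and all $a\in\mathbb R^m$.

The $F$ term vanishes if controls are not penalized or the features do not depend on the state. Two cases explain the assumption.

- **The model of [13].** Suppose the $F$ term vanishes, $S^T\underline QS\succ0$ and $\|E_{t,t'}\|_2\le\epsilon_0$. Then (1) holds with $\epsilon=\epsilon_0\max_t\|DQ_t\|_2^{1/2}/\sigma_{\min}((D\underline Q)^{1/2}S)$.
- **Correct signs with varying magnitudes.** Suppose $R_t=0$, $Q_t$ is constant, and each Jacobian is $S$ with its rows multiplied by numbers in $[d,rd]$, where $d>0$. These numbers may depend on $t$, $t'$ and the trajectory. Then (1) holds with $D=\frac{d(r+1)}2I$ and $\epsilon=\frac{r-1}{r+1}<1$, however large $r$ is.

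Put $\bar D=\mathrm{diag}(D,I_m)$, or $\bar D=D$ if every $R_t$ is zero. Let $d_-$ and $d_+$ be its smallest and largest entries, and let $\kappa=d_+/d_-$. The identity block is needed when controls are penalized. For example, with $s_1=du_0$ and $s_1^\star=Q_1=R_1=1$, PGSD settles at $u_0=1/(1+d)$, while the optimum is $d/(1+d^2)$.

### C. Formal Derivation of the Weights

Let $M$ be the $H\times H$ lower triangular matrix with 1 on the diagonal and 2 below it. If the sign model predicts responses of sizes $\zeta_1,\dots,\zeta_H$, its error at time $t$ will turn out to be at most $\epsilon(M\zeta)_t$. Part of this error can oppose the prediction, and the rest can be orthogonal to it. Accordingly, for $\zeta\ge0$ and $\tau\in[0,1]^H$, define

$$b=\epsilon M\zeta,\qquad p_t=\zeta_t-\tau_tb_t,\qquad o_t=\sqrt{1-\tau_t^2}\;b_t,$$

$$\rho(\epsilon,H)=1+\max_{\zeta\ge0,\ \zeta\neq0,\ \tau}\frac{\|o\|^2}{\|p\|^2}.\tag{2}$$

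The map $\zeta\mapsto p$ is triangular with diagonal entries $1-\epsilon\tau_t>0$. Hence $p\ne0$, and the maximum exists by homogeneity and compactness.

Call a pair $(w,\mu)$ *admissible* if $0<\mu\le w_t\le1$ for all $t$ and

$$\sum_t q_t\ge0\ \text{ for all }\zeta\ge0,\qquad q_t=(2w_t-\mu-w_t^2)\zeta_t^2-2(w_t-\mu)\zeta_tb_t-\mu b_t^2 .\tag{3}$$

For fixed $\mu$ this is a convex constraint on $w$, and it involves only $\epsilon$ and $H$.

*Lemma 1:* For every $\epsilon\in[0,1)$ and $H\ge1$, there is an admissible pair with $\mu=1/\rho(\epsilon,H)$.

*Proof:* By homogeneity, assume that $x_t=\zeta_t^2$ defines a point of the probability simplex. For $w\in[\mu,1]^H$, the off-diagonal coefficients of the quadratic form $\sum_tq_t$ are nonpositive. Since $\sqrt{x_ix_j}$ is concave, the sum is convex in $x$. It is also continuous, and concave in $w$. By the minimax theorem, it suffices to find a suitable $w$ for each fixed $\zeta$.

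If $b_t<(1-\mu)\zeta_t$, take $w_t=1-b_t/\zeta_t$ and $\tau_t=1$. Then $q_t=(1-\mu)(\zeta_t-b_t)^2$.

Otherwise take $w_t=\mu$, and choose $\tau_t\in[0,1]$ with $\tau_tb_t=(1-\mu)\zeta_t$. Then $q_t=\mu((1-\mu)\zeta_t^2-b_t^2)$.

In both cases $q_t=(1-\mu)p_t^2-\mu o_t^2$, so the sum is nonnegative by (2). ■

## III. Theoretical Results

The update of Algorithm 1 need not be a descent direction for the cost. We show that it moves the parameters toward $\theta^\star$ whenever the current policy costs sufficiently more than $\theta^\star$ does. Local minima do not obstruct such an argument.

For an admissible pair and a bound $\Phi$ on the features, set

$$\beta=\sqrt{1-\mu},\qquad \chi=\frac{1+\beta}{1-\beta},\qquad \Lambda=K(\kappa\chi),$$

$$c=\Big(\frac{d_+}{1-\beta}+\frac{d_-}{1+\beta}\Big)^{-1},\qquad L=\Phi^2\sum_{t=1}^H\big(t^2\|S^TQ_tS\|_2+\|R_t\|_2\big).$$

Note that $K(\chi)=1/\mu$ and $\Lambda\le\kappa/\mu$. Thus the weights of Lemma 1 give $\Lambda\le\kappa\rho$, and $\Lambda=\rho$ when $\kappa=1$.

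*Theorem 1:* Suppose that $\theta^\star$ satisfies Assumption 1, that $(w,\mu)$ is admissible, and that $\|\phi_t\|\le\Phi$ in every episode run.

(a) With a constant step size $\alpha<2c/L$, for every $N$ and every sequence $\omega_1,\dots,\omega_N$,

$$\Big(1-\frac{\alpha L}{2c}\Big)\sum_{i=1}^NJ(\theta_i,\omega_i)\le\Lambda\sum_{i=1}^NJ(\theta^\star,\omega_i)+\frac{\|\theta_1-\theta^\star\|^2}{2\alpha c}.$$

(b) Let the $\omega_i$ be i.i.d., with $\eta=J(\theta^\star)<\infty$. Let the step sizes be deterministic, with $\alpha_i\le2c/L$, $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$. Then $\liminf_iJ(\theta_i)\le\Lambda\eta$ with probability one. If each $J(\cdot,\omega)$ is also continuous, then almost surely, whenever the iterates converge to some $\tilde\theta$,

$$J(\tilde\theta)\le\Lambda\eta .$$

*Proof:* (outline; see Appendix A) We view each episode as an episode of $\theta^\star$ with offsets. Admissibility keeps the weighted prediction of their effect close to their true effect. This gives a lower bound on $\langle g_i,\theta_i-\theta^\star\rangle$, and the squared distance to $\theta^\star$ telescopes. ■

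For i.i.d. episodes and $\alpha=N^{-1/2}$, part (a) bounds the expected average cost by $\Lambda\eta+O(N^{-1/2})$. If $\theta^\star$ has zero cost, a constant step size gives finite *total* cost over infinitely many episodes.

Compared with $\kappa\eta+O(\epsilon)$, the floor has disappeared and $\eta$ may be the global minimum. As $\epsilon\to0$, the factor with the weights of Lemma 1 tends to $K(\kappa)$, which is about $\kappa/4$ for large $\kappa$. The next result gives the dependence on the horizon.

*Theorem 2:* Let $\epsilon\in[0,1)$, $r=\frac{1+\epsilon}{1-\epsilon}$ and $\sigma=\cot\frac{\pi}{4H}$.

(a) We have $\frac1{16}r^{2H-1}\le\rho(\epsilon,H)\le K(r^{2H-1})$. In particular, the weights of Lemma 1 give $\chi\le r^{2H-1}$.

(b) If $\epsilon\sigma<1$, the equal weights $w_t=\mu=1-\epsilon^2\sigma^2$ are admissible, so Theorem 1 applies to the original PGSD.

(c) If $\epsilon\sigma^2\le1$, then $\rho(\epsilon,H)=1/(1-\epsilon^2\sigma^2)$.

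*Proof:* (outline; see Appendix B) For fixed $\tau$, the map $p\mapsto o$ is a scalar linear system whose gain we estimate directly. Parts (b) and (c) use $\|M\|_2=\sigma$. ■

One might attribute the exponential growth in (a) to the crudeness of the sign model. In fact, even the exact constant $\rho$ is unavoidable.

*Theorem 3:* Fix $H\ge1$, a rational $\epsilon\in(0,1)$, and $1\le\rho'<\rho(\epsilon,H)$. Consider instances with bounded features, $D=I$, $R_t=0$ and constant $Q_t$, in which every policy satisfies Assumption 1. Given the dynamics, the features, $\Theta$ and the distribution of $\omega$, it is NP-hard to approximate $\min_\Theta J$ within the factor $\rho'$. This holds under either of the following restrictions.

(a) The plant is fixed, with three states and one control, and $\Theta$ is a product of simplices.

(b) The system is deterministic and $\Theta$ is the whole space. Here the dimension grows, and the dynamics are computable to any precision in polynomial time.

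*Proof:* (outline; see Appendix C) A near-maximizer of (2) yields a plant whose cost can fall by a factor close to $\rho$ when a certain Lipschitz function is made large. We arrange that making it large requires solving a Label Cover instance. ■

## IV. Worked Examples

All three examples have $R_t=0$ and one unconstrained scalar parameter. The last two, and the proof of Theorem 3, use the signals

$$Z_t=Z_{t-1}+u_{t-1},\qquad Y_t=-Y_{t-1}+u_{t-1},\qquad Z_0=Y_0=0 .$$

With $\zeta_0=0$ and $b=\epsilon M\zeta$, induction shows that

$$u_{t-1}=(-1)^t(\zeta_t+\zeta_{t-1})x\ \text{ for all }t\quad\Longrightarrow\quad Z_t=(-1)^t\zeta_tx,\quad \epsilon Y_t=(-1)^tb_tx.\tag{4}$$

### A. The Scaling Factor Is Attained

Let $H=1$, $u_0=\theta$, $s_1=(\theta,\kappa\theta)$, $S=(1,1)^T$, $Q_1=\mathrm{diag}(\kappa,1)$ and $s_1^\star=(1,-\kappa)$. Here $\epsilon=0$ and $g=2\kappa\theta$, so PGSD with a small step size converges to $0$. The cost there is $\kappa(\kappa+1)$, and the minimum is $4\kappa^2/(\kappa+1)$. Their ratio is exactly $K(\kappa)$.

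### B. Equal Weights Can Diverge

Let $s_t=(Z_t-\epsilon Y_t,Z_t)$, $S=(1,1)^T$, $Q_t=\mathrm{diag}(1,0)$ and $s_t^\star=0$. Use the policy (4) with $x=\theta$ and $\zeta=(1,\dots,1)$. Assumption 1 holds, every Jacobian entry is positive, and $J(0)=0$. With unit weights,

$$g=\sum_t\big(1-\epsilon(2t-1)\big)\theta=H(1-\epsilon H)\theta .$$

So for $1/H<\epsilon<1$, the original PGSD diverges from every $\theta_1\ne0$ whenever $\sum_i\alpha_i=\infty$. With the weights of Lemma 1 and a small constant step size, the total cost is finite.

### C. The True Gradient Can Stall

Suppose $1/\sigma<\epsilon<1$. Let $\zeta>0$ be the top singular vector of $M$ (Appendix B), so that $\|b\|>\|\zeta\|$. Use (4) with this $\zeta$ and $x=\theta$. Leave the two states of the previous example unpenalized, and add a third state with sign $1$, cost weight $1$ and target $0$:

$$Z_t+(-1)^tb_t\,\psi\big((-1)^t\epsilon Y_t/b_t\big),\qquad \psi(x)=1-|1-x|.$$

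Assumption 1 holds and $J(0)=0$. For $\theta\ge1$,

$$J(\theta)=\|(\zeta+b)+(\theta-1)(\zeta-b)\|^2 .$$

The right derivative at $1$ is $2(\|\zeta\|^2-\|b\|^2)<0$, so $J$ has a strict local minimum at some $\theta>1$. Its value is positive, because the first coordinate of the vector above is positive. Exact gradient descent with small steps is trapped near this point, while weighted PGSD drives the cost to zero.

## V. Related Work

The closest work is [13], which introduced the algorithm and the Jacobian model, and which Kolter's thesis [12] develops further. It builds on the idea of evaluating inaccurate derivatives along real trajectories [1]. More recently, Westenbroek et al. [19] bounded the bias and variance of such gradient estimates. Lin et al. [15] proved local regret bounds, an online form of stationarity, for unknown nonlinear systems. Both papers treat more general policies than we do, but their bounds do not compare the cost with a global optimum.

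Inexact sensitivities also arise in feedback optimization [7] and iterative learning control [14]. Under monotonicity or contraction conditions, these analyses bound the distance between the fixed point and an optimal or stationary input. Weighting the time steps is an established device in learning control; see Owens et al. [16] for gradient updates. Our contribution is a choice of weights that attains the exact approximation threshold, including for feedback policies whose parameters are shared across time.

For one step and a scalar monotone response, PGSD is essentially GLMtron [11], which descends the matching loss of [3]. For links with slope ratio $r$, Gollakota et al. [8, Theorem 2.1] obtain the factor $r$. Theorem 1 gives $K(r)$ in that case. Our main concern is longer horizons, where errors propagate and the update need not be the gradient of any function.

Several tools in the proofs are borrowed. The telescoping argument is the standard one for relative loss bounds [5]. Evaluating the comparison policy on the learner's states follows the performance difference idea of [10], and $K$ is the constant in Kantorovich's inequality. Lemma 1 was suggested by the exactness of diagonal scalings for positive systems [6, 18]. The reduction follows the use of Label Cover for geometric problems [9], and Theorem 3(b) builds on the known hardness of maximizing a norm over a polytope [4].

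## VI. Conclusion

With bounded features and relative Jacobian error below one, the weighted signed derivative has a global multiplicative guarantee with no error floor. When $D=I$, its factor is the polynomial-time threshold at every horizon, unless P = NP. When $\epsilon=0$, the dependence on $\kappa$ is exact for the algorithm. We have not shown that $K(\kappa\chi)$ is sharp when both errors are present, and convergence of the iterates under state feedback remains open.

## Appendix

### A. Proof of Theorem 1

Fix $\theta\in\Theta$ and $\omega$. Let $\phi_t$ and $g$ be the features and the update from this episode.

*Step 1: the episode as an offset trajectory.* Put $v_t=(\theta-\theta^\star)^T\phi_t$. By induction on $t$, running $\theta^\star$ with these fixed offsets reproduces the episode of $\theta$.

Let $C_t=\mathrm{diag}(Q_t,R_t)$. If every $R_t$ is zero, omit the control coordinates throughout. As functions of the offsets, define

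$$e_t(v)=C_t^{1/2}\begin{pmatrix}s_t-s_t^\star\\u_{t-1}\end{pmatrix},\qquad z_t=(\bar DC_t)^{1/2}\begin{pmatrix}S\sum_{j<t}v_j\\v_{t-1}\end{pmatrix},\qquad y_t=\bar D^{-1/2}\big(e_t(v)-e_t(0)\big).$$

Stack these vectors over $t$, and let $\bar D$ act on each block. Write $e=e(v)$, $e^\star=e(0)$ and $Wz=(w_tz_t)_t$. Then $\|e\|^2=J(\theta,\omega)$ and $\|e^\star\|^2=J(\theta^\star,\omega)$. Exchanging the order of summation in Algorithm 1 gives

$$\langle g,\theta-\theta^\star\rangle=\sum_th_t^Tv_t=\langle Wz,\bar D^{-1/2}e\rangle.\tag{5}$$

With $e$ held fixed, the same identity computes $\langle g,\Delta\rangle$ for any $\Delta$, if $z$ is built from $v_t=\Delta^T\phi_t$. In that case $\|v_t\|\le\Phi\|\Delta\|$, so $\|\bar D^{-1/2}Wz\|^2\le L\|\Delta\|^2$. Therefore

$$\|g\|^2\le L\,J(\theta,\omega).\tag{6}$$

*Step 2: the weighted prediction is accurate.* Let $\zeta_t=\|z_t\|$, $\zeta_0=0$ and $\delta_t=y_t-z_t$. The function $\delta_t$ vanishes at zero offset and depends only on $v_0,\dots,v_{t-1}$. By (1), its derivative with respect to $v_j$ in direction $a$ has norm at most $\epsilon\|Sa\|_{D\underline Q}$ almost everywhere. Mollify, integrate along the segment from $0$ to $v$, and pass to the limit. This gives

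$$\|\delta_t\|\le\epsilon\sum_{j<t}\|Sv_j\|_{D\underline Q}\le\epsilon\sum_{j<t}(\zeta_{j+1}+\zeta_j)=b_t .$$

The second inequality writes $v_j$ as the difference of two partial sums and uses $\underline Q\preceq Q_t$ for all $t$. Since $w_t\ge\mu$,

$$\beta^2\|y_t\|^2-\|y_t-w_tz_t\|^2=(2w_t-\mu-w_t^2)\zeta_t^2+2(w_t-\mu)\langle z_t,\delta_t\rangle-\mu\|\delta_t\|^2\ge q_t .$$

Summing and applying (3) yields $\|Wz-y\|\le\beta\|y\|$.

*Step 3: the update points toward the comparison policy.* Some symmetric matrix of norm at most $\beta$ maps $y$ to $Wz-y$: take a multiple of a reflection or of the identity. Hence $Wz=By$ for a symmetric $B$ with spectrum in $[1-\beta,1+\beta]$. By (5),

$$\langle g,\theta-\theta^\star\rangle=(e-e^\star)^TGe,\qquad G=\bar D^{-1/2}B\bar D^{-1/2}.$$

The eigenvalues of $G$ lie between $\lambda_-=(1-\beta)/d_+$ and $\lambda_+=(1+\beta)/d_-$. Our constants satisfy $c=\lambda_-\lambda_+/(\lambda_-+\lambda_+)$ and $4c\Lambda=\lambda_-+\lambda_+$. For $\lambda\in[\lambda_-,\lambda_+]$, consider the form

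$$\lambda(x-x')x-c(x^2-\Lambda x'^2)=(\lambda-c)x^2-\lambda xx'+c\Lambda x'^2 .$$

Its discriminant is $(\lambda-\lambda_-)(\lambda-\lambda_+)\le0$, and $c\Lambda>0$, so it is nonnegative. Summing over an orthonormal eigenbasis of $G$ gives

$$\langle g,\theta-\theta^\star\rangle\ge c\big(J(\theta,\omega)-\Lambda J(\theta^\star,\omega)\big).\tag{7}$$

*Step 4: telescoping.* Projection does not increase the distance to $\theta^\star$. By (6) and (7),

$$\|\theta_{i+1}-\theta^\star\|^2+\alpha_i(2c-\alpha_iL)J(\theta_i,\omega_i)\le\|\theta_i-\theta^\star\|^2+2\alpha_ic\Lambda J(\theta^\star,\omega_i).\tag{8}$$

Summing over $i$ proves (a).

For (b), inequality (8) shows that every $\mathbb E\|\theta_i-\theta^\star\|^2$ is finite. Fix $\delta>0$, and take any $i_0$ so large that

$$(2c-\alpha_iL)(\Lambda\eta+\delta)\ge2c\Lambda\eta+c\delta\qquad\text{for all }i\ge i_0.$$

Let $I$ be the first $i\ge i_0$ with $J(\theta_i)\le\Lambda\eta+\delta$. Both $\theta_i$ and the event $\{I>i\}$ are determined before $\omega_i$ is drawn. Multiply (8) by the indicator of this event, take expectations, and sum:

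$$c\delta\sum_{i\ge i_0}\alpha_i\Pr(I>i)\le\mathbb E\|\theta_{i_0}-\theta^\star\|^2<\infty .$$

Since $\sum_i\alpha_i=\infty$, the time $I$ is almost surely finite. This holds for all rational $\delta>0$ and all large $i_0$, which bounds the limit inferior. The claim about $\tilde\theta$ follows from Fatou's lemma. ■

### B. Proof of Theorem 2

The case $\epsilon=0$ is immediate, so assume $\epsilon>0$.

*Part (a), upper bound.* Fix $\tau$, and put $a_t=\epsilon\tau_t$ and $X_t=2\sum_{j\le t}\zeta_j$. Then $b_t=\epsilon(\zeta_t+X_{t-1})$ and $p_t+X_{t-1}=(1-a_t)(\zeta_t+X_{t-1})$. It follows that

$$o_t=\frac{\sqrt{\epsilon^2-a_t^2}}{1-a_t}\,(p_t+X_{t-1}),\qquad X_t=\frac{(1+a_t)X_{t-1}+2p_t}{1-a_t}.\tag{9}$$

The identity $\epsilon^2(1-a)^2-(1-\epsilon^2)(\epsilon^2-a^2)=(a-\epsilon^2)^2$ shows that the squared prefactor in $o_t$ is at most $\epsilon^2/(1-\epsilon^2)$. Equality holds at $\tau_t=\epsilon$.

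The quantity $p_t+X_{t-1}$ is a linear form in $p$ with nonnegative coefficients. These are largest when $\tau_j=1$ for all $j<t$. They are then $1$ on $p_t$ and $\frac{2}{1-\epsilon}r^{t-1-j}$ on $p_j$, and their squares sum to $1+(r^{2t-2}-1)/\epsilon$. By Cauchy–Schwarz, $o_t^2\le A_t\|p\|^2$, where

$$A_t=\frac{\epsilon^2}{1-\epsilon^2}\Big(1+\frac{r^{2t-2}-1}{\epsilon}\Big)=\frac{r^2-1}{4r}\,r^{2t-2}-\frac{r-1}{2r}.$$

Summing and applying Bernoulli's inequality gives

$$4\rho\le4+4\sum_tA_t=r^{2H-1}+2+\frac{1-(2H-2)(r-1)}{r}\le r^{2H-1}+2+r^{1-2H}.$$

The right side is $4K(r^{2H-1})$. The bound on $\chi$ follows because $K$ is increasing on $[1,\infty)$.

*Part (a), lower bound.* Let $j$ be the least positive integer with $r^{2j}\ge2$. If $j>H$, then $r^{2H-1}<2$, and $\rho\ge1$ suffices.

Otherwise put $t_0=H-j+1$. Take $\tau_t=1$ for $t<t_0$ and $\tau_t=\epsilon$ for $t\ge t_0$. Let $p\ge0$ be the unit vector proportional to the coefficients of the form $p_{t_0}+X_{t_0-1}$, so that $o_{t_0}^2=A_{t_0}$.

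By (9), $X_t\ge X_{t-1}+p_t$. Thus the corresponding $\zeta$ is nonnegative, and $p_t+X_{t-1}$ is nondecreasing in $t$. Consequently

$$\rho\ge1+jA_{t_0}=\frac{r^{2H-1}}4\cdot j(1-r^{-2})\cdot r^{-2(j-1)}+1-\frac j2(1-r^{-1}).$$

Here $j(1-r^{-2})\ge1-r^{-2j}\ge\frac12$ and $r^{-2(j-1)}>\frac12$. Also $j(1-r^{-1})\le1+(j-1)\ln r<2$. Hence $\rho\ge r^{2H-1}/16$.

*Part (b).* Let $\bar\zeta_t=\cos\frac{(2t-1)\pi}{4H}>0$. Summing the cosines gives

$$(M\bar\zeta)_t=\sigma\sin\frac{(2t-1)\pi}{4H}=\sigma\bar\zeta_{H+1-t}.$$

Reversing the rows of $M$ produces a symmetric nonnegative matrix with the positive eigenvector $\bar\zeta$. By the Perron–Frobenius theorem, $\|M\|_2=\sigma$. With $w_t=\mu=1-\epsilon^2\sigma^2$, we therefore have $\sum_tq_t=\mu(\epsilon^2\sigma^2\|\zeta\|^2-\|b\|^2)\ge0$.

*Part (c).* Put $\beta=\epsilon\sigma$ and $\mu=1-\beta^2$, and note that $\beta^2\le\epsilon<1$. Since $\zeta_t=p_t+\tau_tb_t$, Cauchy–Schwarz gives $\beta^2\zeta_t^2\le(\beta^2/\mu)p_t^2+\tau_t^2b_t^2$. Together with $\|b\|\le\beta\|\zeta\|$, this yields $\|o\|^2\le(\beta^2/\mu)\|p\|^2$.

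Equality holds for $\zeta=\bar\zeta$ and $\tau_t=\beta^2\zeta_t/b_t$. This choice is feasible because $b_t\ge\epsilon\zeta_t$ and $\beta^2\le\epsilon$. Hence $\rho=1/\mu$. ■

### C. Proof of Theorem 3

We use the following consequence of the PCP theorem [2] and parallel repetition [17].

*Label Cover.* For each $\delta\in(0,1)$ there is a finite label set $\Sigma$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup V$, with a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge $(i,j)\in U\times V$. A labeling $\ell$ satisfies that edge if $\pi_{ij}(\ell_j)=\ell_i$. One must distinguish instances where some labeling satisfies every edge (YES) from those where none satisfies more than a $\delta$ fraction (NO).

*Step 1: the plant.* By continuity in (2), choose $\zeta>0$ and $\tau\in(0,1]^H$ such that

$$\Gamma=\|o\|^2/\|p\|^2>\rho'-1 .$$

Rational points are dense on the circle, so we may take $\zeta_t$, $\tau_t$ and $\sqrt{1-\tau_t^2}$ rational. Put $\nu=1+1/\Gamma$.

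Let $f:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^m$. The state starts at zero and has three blocks in $\mathbb R^m$:

$$s_t^\pm=Z_t-\epsilon\tau_tY_t\pm o_t\,f\big((-1)^t\epsilon Y_t/b_t\big)\mathbf e,\qquad s_t^0=Z_t .$$

Since $\epsilon\tau_tY_t=s_t^0-(s_t^++s_t^-)/2$ and $\tau_t>0$, the state determines $(Z_t,Y_t)$. Thus $s_{t+1}$ is a function of $s_t$, $u_t$ and $t$.

Let $S$ consist of three stacked identity matrices, and let $Q_t=Q=\mathrm{diag}(\frac12I,\frac12I,0)$. Give $s_t^\pm$ the target $\pm\nu o_t\mathbf e$. Then $\|Sa\|_Q=\|a\|$. Because $\partial Y_t/\partial u_{t'}=\pm I$, the parallelogram law gives, almost everywhere,

$$\|E_{t,t'}a\|_Q^2=\epsilon^2\tau_t^2\|a\|^2+\epsilon^2(1-\tau_t^2)\langle\nabla f,a\rangle^2\le\epsilon^2\|Sa\|_Q^2 .$$

The features below do not depend on the state, so every policy satisfies Assumption 1 with $D=I$. Under the controls (4), an episode costs

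$$\|p\|^2\Big(\|x\|^2+\Gamma\big(\nu-f(x)\big)^2\Big).\tag{10}$$

When $\|x\|=f(x)=1$, this equals $\|p\|^2\nu$.

*Step 2: fractional labelings.* Let $y=(y_j)_{j\in V}$ assign a distribution on $\Sigma$ to each vertex of $V$. For $i\in U$, let $\bar y_i$ be the law of $\pi_{ij}(\ell_j)$, where $j$ is a uniform neighbor of $i$ and $\ell_j\sim y_j$. This law is linear in $y$.

Draw all labels independently from the $\bar y_i$ and the $y_j$. The expected fraction of satisfied edges is $\mathbb E_i\|\bar y_i\|^2$, with $i$ uniform in $U$. In a NO instance this quantity is therefore at most $\delta$ for every $y$. In a YES instance, some $y$ makes every $\bar y_i$ a coordinate vector.

*Step 3: restriction (a).* Take $m=1$, $f(x)=|x|$ and $\theta=y$. Let $\omega=(i,\xi)$ be uniform on $U\times\{-1,1\}^\Sigma$. Choose the features so that the controls are (4) with $x=\langle\xi,\bar y_i\rangle$, which is linear in $\theta$. The feature norms are bounded by a constant, and the instance has polynomial size.

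In a YES instance, some $\theta$ gives $|x|=1$ for every $\omega$. In a NO instance, every $\theta$ gives

$$\mathbb E|x|\le(\mathbb Ex^2)^{1/2}=(\mathbb E_i\|\bar y_i\|^2)^{1/2}\le\sqrt\delta .$$

By (10) and Jensen's inequality,

$$\text{YES: }\min J\le\|p\|^2\nu,\qquad\text{NO: }\min J\ge\|p\|^2\,\Gamma(\nu-\sqrt\delta)^2.\tag{11}$$

*Step 4: restriction (b).* By taking disjoint copies, assume that $|U|$ is a perfect square. Put $m=|U||\Sigma|$, and let $\mathcal P\subset\mathbb R^m$ be the polytope of all vectors $|U|^{-1/2}(\bar y_i)_{i\in U}$.

Let $f(x)$ be the norm of the Euclidean projection of $x$ onto $\mathcal P$. This function is 1-Lipschitz. It is computable to any precision in polynomial time, since the projection is a convex quadratic program of polynomial size. Use the scalar feature $\phi_{t-1}=(-1)^t(\zeta_t+\zeta_{t-1})$, so that (4) holds with $x=\theta^T$ unconstrained.

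In a YES instance, $\mathcal P$ contains a unit vector $x$, and $f(x)=1$ there. In a NO instance, $f\le\sqrt\delta$ everywhere. So (11) holds again.

In both cases, the ratio of the two bounds in (11) tends to $\Gamma\nu=1+\Gamma>\rho'$ as $\delta\to0$. For a sufficiently small fixed $\delta$, a $\rho'$-approximation therefore distinguishes YES instances from NO instances. ■
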